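\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\y}{\bm y}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\bm 1}

\title{Ergodic autoregressions with an unrestricted inner regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Exponential smooth transition (ESTAR) and band threshold autoregressions are commonly taken to be stationary whenever their outer regime is stable. This is easy to prove in the first-order case, but in higher-order models the inner regime acts on an unbounded set. For ESTAR models of any order and dimension, we show that a stable outer regime implies geometric ergodicity for every Lipschitz inner regime if and only if no impulse response of the transition variable vanishes at all multiples of some integer. A related condition is sufficient in band threshold models. Both conditions hold for almost all parameter values, and the stationarity regions of the standard univariate models are thereby determined up to a null set. When the outer regime behaves like a unit root process, an arbitrary ESTAR term preserves the known polynomial rates of ergodicity. Geometric and subexponential rates are replaced by $\exp\{k(\ln n)^2\}$, and this form of the rate cannot be improved in general.

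\bigskip
\noindent\textbf{JEL classification:} C22, C32.

\medskip
\noindent\textbf{Keywords:} Exponential autoregression, threshold autoregression, geometric ergodicity, subgeometric ergodicity, $\beta$-mixing.
\end{abstract}

\section{Introduction}

Many nonlinear time series models rest on the idea that a process may do almost anything near its equilibrium, provided it is pulled back when far away. Meitz and Saikkonen (2022) showed that the pull can be very weak: higher-order autoregressions that approach a unit root process in the tails can be subgeometrically ergodic. In their results, however, the dynamics are free only when the \emph{whole vector} of lags is moderate. They point out in their Section 5.3 that their key assumption fails if the norm of this vector is replaced by a linear function of the lags. Yet a linear function, usually a single lag, is what applied models use.

To see what is at stake, consider the univariate model
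\begin{equation}\label{star}
y_t=\varphi_0+\sum_{j=1}^p\varphi_jy_{t-j}+G(y_{t-d})\Bigl(\theta_0+\sum_{j=1}^p\theta_jy_{t-j}\Bigr)+\eps_t,\qquad 1\le d\le p,
\end{equation}
with independent and identically distributed (IID) errors. The choice
\begin{equation}\label{exp}
G(w)=\exp\{-\gamma(w-\nu)^2\},\qquad\gamma>0,\ \nu\in\R,
\end{equation}
gives the exponential autoregression of Haggan and Ozaki (1981) and the ESTAR model of Ter\"asvirta (1994). If $G$ is the indicator of a bounded interval, (\ref{star}) is a band threshold model of the kind used by Balke and Fomby (1997). We call the linear part the outer regime and the term multiplied by $G$ the inner regime.

For $p=1$ the nonlinear term is bounded, so $|\varphi_1|<1$ gives geometric ergodicity whatever the $\theta_j$ are. It is natural to expect, more generally, that it suffices for the roots of $\varphi(z)=1-\varphi_1z-\cdots-\varphi_pz^p$ to lie outside the unit circle. This condition goes back to Haggan and Ozaki (1981), and reasoning of this kind is common in applications (see, e.g., Michael et al., 1997). But for $p\ge2$ the lag $y_{t-d}$ can be moderate while other lags are huge. The inner regime can then multiply the state by an arbitrarily large factor, and it may do so repeatedly.

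This paper determines when the inner regime can nevertheless be ignored. Write $z^d/\varphi(z)=\sum_k\psi_kz^k$. We prove that an ESTAR model with a stable outer regime is geometrically ergodic for every inner regime, with as many moments as its errors, unless
\begin{equation}\label{res}
\psi_q=\psi_{2q}=\psi_{3q}=\cdots=0\quad\text{for some }q\ge1 .
\end{equation}
If (\ref{res}) holds, a suitable piecewise linear inner regime makes the process transient. For $p=2$ and $d=1$ a linear one does so. For example, with $d=1$ the outer regime $(\varphi_1,\varphi_2)=(1,-0.5)$ admits transient ESTAR(2) models, whereas $(1,-0.49)$ and $(1,-0.51)$ admit none. The result holds for vector models, and it has a counterpart for threshold models.

We then return to outer regimes with a unit root. An arbitrary ESTAR term preserves the polynomial rates of Meitz and Saikkonen (2022). It need not preserve their geometric and subexponential rates, even with Gaussian errors. What remains is the rate $\exp\{k(\ln n)^2\}$, and we show that its form is sharp.

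The main argument is short. Suppose the state is huge and the inner regime has a large effect at time $j$. The size of this effect is proportional to a value of $G$, which has no atoms given the earlier history. It is therefore very unlikely to be cancelled in the transition variable at a later time $t$. So the inner regime can act again at time $t$ only if $\psi_{t-j}=0$. Unless (\ref{res}) holds, the times at which it acts contain no long arithmetic progression. By Szemer\'edi's theorem they are then too sparse to offset the outer regime.

The irrelevance of the inner regime in first-order models is classical (Chan et al., 1985; Chan and Tong, 1985; Kapetanios et al., 2003). Most higher-order results are of two kinds. Those of the first kind restrict the inner regime, through sums of absolute coefficients (Chen and Tsay, 1993) or a joint spectral radius (Liebscher, 2005; Kheifets and Saikkonen, 2020). These conditions require every regime to be stable. Those of the second kind need the nonlinear term to be negligible whenever the vector of lags is large (An and Huang, 1996; Lu, 1998; Bec et al., 2008), which excludes (\ref{star}). Bec et al.\ (2004) study higher-order threshold models with a unit root in the middle regime.

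Closest in spirit to our work are the multi-step drift criterion of Tj{\o}stheim (1990) and the directional analyses of Cline and Pu (1999) and Boucher and Cline (2007). The observation that noise can decide stability when a large state keeps returning to a threshold is due to Cline and Pu (2001), and our transient examples use this mechanism. We are not aware of an earlier characterization of the outer regimes for which the inner regime can be left unrestricted.

Section 2 recalls the Markov chain theory we use, and Section 3 sets up the model. The theorems are in Section 4, examples in Section 5, and concluding remarks in Section 6. The examples are proved in the Appendix and the theorems in the Supplementary Appendix.

Throughout, $|\cdot|$ is the Euclidean norm, $a^+=\max(a,0)$, and $\one=(1,\dots,1)'$. The letters $c$ and $C$ denote positive constants that may change from line to line.

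\section{Markov chains and rates of ergodicity}

Let $X_t$ be a Markov chain on a Euclidean space with $n$-step kernel $P^n$. For $f\ge1$ put $\|\mu\|_f=\sup_{|f_0|\le f}|\mu(f_0)|$, and write $\|\mu\|_{TV}$ when $f\equiv1$. The chain is \emph{$(f,r)$-ergodic} if it has a stationary distribution $\pi$ with $\pi(f)<\infty$ and $r(n)\|P^n(x;\cdot)-\pi\|_f\to0$ for all $x$. It is \emph{geometrically ergodic} if this holds with $r(n)=e^{kn}$ for some $k>0$. The $\beta$-mixing coefficients of the stationary chain are (Davydov, 1973)
\begin{equation}\label{beta}
\beta(n)=\tfrac12\int\|P^n(x;\cdot)-\pi\|_{TV}\,\pi(dx).
\end{equation}
We call the chain \emph{transient} if, from every initial value, $|X_t|\to\infty$ with positive probability. By Fatou's lemma such a chain has no stationary distribution.

\medskip
\noindent\textbf{Condition D.} For a measurable and locally bounded $V\ge1$ and a concave, increasing, continuously differentiable $\phi:[1,\infty)\to(0,\infty)$, the function $PV-V+\phi(V)$ is bounded above, and it is nonpositive outside a compact set.

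\begin{thm}[Meyn and Tweedie, 2009; Jarner and Roberts, 2002; Douc et al., 2004]\label{known}
Let the chain be irreducible and aperiodic, let compact sets be petite, and let Condition D hold. Then there is a unique stationary distribution $\pi$, and $\pi(\phi(V))<\infty$. Moreover:
\begin{itemize}
\item[(i)] If $\phi(v)=cv$, the chain is geometrically ergodic with $f=V$.
\item[(ii)] If $\phi(v)=cv^\alpha$ with $0<\alpha<1$, it is $(f,r)$-ergodic with $f=V^{1-\delta(1-\alpha)}$ and $r(n)=n^{\delta-1}$ for every $\delta\in[1,1/(1-\alpha)]$.
\item[(iii)] Suppose $\phi'(v)\to0$, and put $\Psi(v)=\int_1^v ds/\phi(s)$ and $r_\phi=\phi\circ\Psi^{-1}$. Then the chain is $(1,r_\phi)$-ergodic, and every probability measure $\mu$ with $\mu(V)<\infty$ satisfies
\[
\sum_n r_\phi(n)\iint\|P^n(x;\cdot)-P^n(\tilde x;\cdot)\|_{TV}\,\mu(dx)\mu(d\tilde x)<\infty .
\]
\end{itemize}
\end{thm}

The three parts are Theorem 15.0.1, Theorem 3.6, and Proposition 2.5 of the respective references.

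\section{Model and assumptions}

Let $y_t$ take values in $\R^m$, and stack $y_t,\dots,y_{t-p+1}$ into $\y_t\in\R^{mp}$. Our model is
\begin{equation}\label{model}
y_t=\sum_{j=1}^p\Phi_jy_{t-j}+g(\y_{t-1})+G(w_t)H(\y_{t-1})+\eps_t,\qquad w_t=\ell'\y_{t-1},
\end{equation}
where $\ell\ne0$. The transition variable $w_t$ may thus be a lag, a lagged difference, or a spread between two components.

\begin{assumption}\label{a1}
The function $g$ is measurable and locally bounded, with $g(x)=o(|x|)$ as $|x|\to\infty$. The function $H$ is Lipschitz. The function $G:\R\to[0,1]$ is measurable and satisfies one of the following:
\begin{itemize}
\item[(S)] $G(w)\to0$ as $|w|\to\infty$, and $\{G=a\}$ is a Lebesgue null set for every $a>0$;
\item[(T)] $G$ is the indicator of a bounded interval of positive length.
\end{itemize}
\end{assumption}

The Lipschitz constant of $H$ is arbitrary, so every affine inner regime is allowed, however explosive. Case (S) includes (\ref{exp}).

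\begin{assumption}\label{a2}
The errors are IID and independent of $\y_0$. They have a density with a positive lower bound on each compact set, and $E|\eps_1|^{s_0}<\infty$ for some $s_0>0$.
\end{assumption}

With $A$ the companion matrix of $\Phi_1,\dots,\Phi_p$ and $J=(I_m,0,\dots,0)'$, the model reads
\[
\y_t=A\y_{t-1}+Je_t,\qquad e_t=g(\y_{t-1})+G(w_t)H(\y_{t-1})+\eps_t .
\]
The density of $P^p(x;\cdot)$ is a product of $p$ error densities. It has a positive lower bound when $x$ and its argument range over compact sets. Hence $\y_t$ is irreducible and aperiodic, and compact sets are petite. The probability that $|\y_t|\to\infty$ is a harmonic function of the initial value, so the chain is transient as soon as this probability is positive for one initial value.

The impulse responses of the transition variable under the linear part are the vectors $\psi_k\in\R^m$ given by $\psi_k'=\ell'A^{k-1}J$, $k\ge1$. If $\y_0=x$, then
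\begin{equation}\label{ma}
w_t=\ell'A^{t-1}x+\sum_{j=1}^{t-1}\psi_{t-j}'e_j .
\end{equation}
Since $(J,AJ,\dots,A^{p-1}J)$ is nonsingular, the delay $d=\min\{k:\psi_k\ne0\}$ is at most $p$. In model (\ref{star}), $\psi_k$ and $d$ are as in the Introduction.

\medskip
\noindent\textbf{Condition NR} (no resonance)\textbf{.} There are no $q\ge1$ and $v\in\R^m\setminus\{0\}$ such that $\psi_{kq}'v=0$ for all $k\ge1$.

\medskip
By the Cayley--Hamilton theorem for $A^q$, this is equivalent to
\begin{equation}\label{rank}
\operatorname{rank}(\psi_q,\psi_{2q},\dots,\psi_{mpq})=m\quad\text{for every }q\ge1 .
\end{equation}
The condition involves only the linear part and $\ell$. It is not affected by adding lags with zero coefficients.

Threshold models need a somewhat stronger condition. Call a nonzero eigenvalue $\lambda$ of $A$ \emph{isolated} if $\tilde\lambda/\lambda$ is not a root of unity for any eigenvalue $\tilde\lambda\ne\lambda$. For $k\ge mp$ we have $\ell'A^kx=\sum_{\lambda\ne0}p_\lambda(k;x)\lambda^k$, where $p_\lambda(\cdot\,;x)$ is a polynomial depending linearly on $x$. Put
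\[
F=\{x\in\R^{mp}:p_\lambda(\cdot\,;x)=0\text{ for every isolated }\lambda\}.
\]
This is a linear subspace, and $AF\subset F$.

\medskip
\noindent\textbf{Condition IR} (isolated root)\textbf{.} $Jv\notin F$ for every $v\in\R^m\setminus\{0\}$.

\medskip
For $x\notin F$ the sequence $\ell'A^kx$ has finitely many zeros (Lemma \ref{zeros} below), so Condition IR implies Condition NR. In model (\ref{star}) every root of $\varphi(z)$ is a pole of $\sum\psi_kz^k$. Condition IR then says only that \emph{one} root of $\varphi(z)$ is not a root of unity times a different root.

In general, $F=\{0\}$ if $A$ is nonsingular, all its eigenvalues are isolated, and the rows $\ell'A^k$, $0\le k<mp$, are linearly independent. For given $\ell$ this excludes only countably many proper algebraic sets of parameters.\footnote{To see that they are proper, take $\Phi_j=SD_jS^{-1}$ with $D_j$ diagonal and no column of $S$ orthogonal to a fixed nonzero block of $\ell$. Choose the eigenvalues of $A$ distinct and positive, avoiding the finitely many values at which the eigenvector would be orthogonal to $\ell$.} Both conditions therefore hold for almost all $(\Phi_1,\dots,\Phi_p)$.

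Our last assumption is used only for outer regimes with a unit root. Suppose $m=1$ and $\varphi(z)=(1-z)\varpi(z)$, where $\varpi(z)=1-\varpi_1z-\cdots-\varpi_{p-1}z^{p-1}$. Define
\[
u(x)=x_1-\varpi_1x_2-\cdots-\varpi_{p-1}x_p,\qquad \bm z(x)=x-u(x)\one/\varpi(1).
\]

\begin{assumption}\label{a3}
We have $m=1$ and $\varphi(z)=(1-z)\varpi(z)$, with all roots of $\varpi(z)$ outside the unit circle, and $\ell'\one\ne0$. For some $\rho\in(0,2]$ and $r_0,\delta_0,M_0>0$, we have $G(w)=o(|w|^{-\rho})$ as $|w|\to\infty$ and
\[
\operatorname{sgn}(u(x))\,g(x)\le-r_0|u(x)|^{1-\rho}\quad\text{if }|u(x)|\ge M_0\text{ and }|\bm z(x)|\le\delta_0|u(x)| .
\]
\end{assumption}

The inequality expresses the weak mean reversion of Meitz and Saikkonen (2022). It follows from the assumptions of their Theorems 2 and 3 for any $r_0$ below their constant $r$. We need it only in a narrow cone around the diagonal. The condition $\ell'\one\ne0$ ensures that the inner regime fades out in this cone. It holds for $w_t=y_{t-d}$ and for $w_t=u(\y_{t-1})$.

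\section{Results}

\subsection{Geometric case}

We begin with smooth transitions.

\begin{thm}\label{smooth}
Let Assumptions \ref{a1}(S) and \ref{a2} hold, and let the eigenvalues of $A$ lie inside the unit circle.
\begin{itemize}
\item[(i)] If Condition NR holds, then $\y_t$ is geometrically ergodic with $f(x)=1+|x|^{s_0}$.
\item[(ii)] Suppose Condition NR fails, $G$ is given by (\ref{exp}), $g=0$, and $s_0\ge2$. Then there is a piecewise linear Lipschitz function $H$ of finitely many lags for which the process is transient.
\end{itemize}
\end{thm}

For the exponential transition function and errors with finite variance, Condition NR is thus necessary and sufficient for a stable outer regime to guarantee ergodicity under all Lipschitz inner regimes of all orders. The criterion does not depend on $\gamma$, $\nu$, or the error distribution. Under it the stationary solution is geometrically $\beta$-mixing and has every moment that the errors have.

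In a threshold model $G(w_t)$ takes only two values, so exact cancellations can have positive probability. On the other hand, the errors can switch the inner regime off completely.

\begin{thm}\label{threshold}
Let Assumptions \ref{a1}(T) and \ref{a2} hold, and let the eigenvalues of $A$ lie inside the unit circle. If Condition IR holds, then $\y_t$ is geometrically ergodic with $f(x)=1+|x|^s$ for some $s\in(0,s_0]$.
\end{thm}

The loss of moments is real. Proposition \ref{slow}(ii) gives a model with Gaussian errors whose stationary distribution has infinite moments of high order.

\subsection{Subgeometric case}

Under Assumption \ref{a3}, $\psi_k\to\ell'\one/\varpi(1)\ne0$, so resonance cannot occur.

\begin{thm}\label{poly}
Let Assumptions \ref{a1}(S), \ref{a2}, and \ref{a3} hold with $s_0>\max(1,\rho)$ and $E[\eps_1]=0$. If $\rho=2$, assume also that $2r_0>(s_0-1)E[\eps_1^2]$. Then $\y_t$ is $(f,r)$-ergodic with
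\[
r(n)=n^{\delta-1}\quad\text{and}\quad f(x)=1+|x|^{s_0-\delta\rho}\qquad\text{for every }\delta\in[1,s_0/\rho].
\]
\end{thm}

These are the rates of Theorem 3 in Meitz and Saikkonen (2022), which extended the first-order result of Fort and Moulines (2003). (That theorem also covers $\rho<s_0\le1$ and does not need $g(x)=o(|x|)$.) In particular, the norm in their Section 5.3 can be replaced by $u_{t-1}$ or by a single lag at no cost in the polynomial rate. For errors with light tails the conclusion is different.

\begin{thm}\label{lognormal}
Let Assumptions \ref{a1}--\ref{a3} hold with $\rho<2$, with $G$ given by (\ref{exp}), and with $g(x)=O(|x|^{1-b_0})$ for some $b_0\in(0,1]$. Let $\eps_1$ have mean zero, a bounded density, and $E[\exp(\beta_0|\eps_1|^{\kappa_0})]<\infty$ for some $\beta_0,\kappa_0>0$. Then, for some $k>0$, $\y_t$ is $(1,r)$-ergodic with $r(n)=e^{k(\ln n)^2}$, and
\[
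\beta(n)=O\bigl(e^{-k(\ln n)^2}\bigr),\qquad\int e^{k(\ln(1+|x|))^2}\pi(dx)<\infty .
\]
\end{thm}

Proposition \ref{slow}(i) shows that both displayed bounds are sharp up to the value of $k$.

\section{Illustrative examples}

\subsection{Example with a linear inner regime}

In this and the next subsection we consider model (\ref{star}), with errors that satisfy Assumption \ref{a2} and have a bounded density. The function $G$ is either (\ref{exp}) or of type (T).

\begin{prop}\label{region}
Suppose $\varphi(z)$ has no root on the unit circle. Assume Condition NR in the ESTAR case and Condition IR in the threshold case. Then, for every $(\theta_0,\dots,\theta_p)$, the chain $\y_t$ has a stationary distribution if and only if all roots of $\varphi(z)$ lie outside the unit circle. It is then geometrically ergodic, and otherwise it is transient.
\end{prop}

Apart from a null set of outer coefficients, the two models therefore have exactly the stationarity region of the linear autoregression.

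\subsection{Example of resonance}

In the second-order case the exceptional stable outer regimes can be listed.

\begin{prop}\label{second}
Let $p=2$, $d=1$, and $\varphi_2\ne0$, and let both roots of $\varphi(z)$ lie outside the unit circle. If their ratio is a root of unity other than one, then $\y_t$ is transient for $\theta_0=\theta_1=0$, $\theta_2=K\varphi_2$, and all large $K$. Otherwise $\y_t$ is geometrically ergodic for all $(\theta_0,\theta_1,\theta_2)$.
\end{prop}

If the ratio is $\omega$, then $-\varphi_1^2/\varphi_2=2+\omega+\omega^{-1}$. The exceptional set thus consists of the line $\varphi_1=0$ and countably many parabolas, which are dense in the region of complex roots. For rational coefficients the exceptions are $-\varphi_1^2/\varphi_2\in\{0,1,2,3\}$, because a rational algebraic integer is an integer.

\subsection{Example of slow mixing and heavy tails}

Finally, consider
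\begin{equation}\label{ex3}
y_t=\varphi_1y_{t-1}+g(y_{t-1})+G(y_{t-2})(\theta_1y_{t-1}+\theta_3y_{t-3})+\eps_t,\qquad\eps_t\sim N(0,1),\quad\theta_3>1 .
\end{equation}

\begin{prop}\label{slow}
(i) Let $\varphi_1=1$, $g(y)=-\tanh y$, $G(w)=e^{-w^2}$, and $\theta_1<-1$. There are $k_1,k_2>0$ such that, for all large $n$, both $\beta(n)$ and $\pi(|x_1|\ge n)$ lie between $e^{-k_1(\ln n)^2}$ and $e^{-k_2(\ln n)^2}$.

(ii) Let $0<\varphi_1<1$, $g=0$, $\theta_1=-\varphi_1$, and let $G$ be the indicator of $[-1,1]$. Then $\y_t$ is geometrically ergodic, but $\pi(|x_1|\ge n)\ge n^{-k}$ for some $k$ and all large $n$.
\end{prop}

If $G(y_{t-2})$ in part (i) is replaced by $G(|\y_{t-1}|)$, the model is geometrically ergodic by Theorem 2(ii) of Meitz and Saikkonen (2022). With $G(y_{t-2})$ its mixing coefficients decay more slowly than $\exp(-n^a)$ for every $a>0$. Their restriction on the transition variable is therefore essential for that theorem.

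\section{Conclusions}

A stable outer regime makes an ESTAR model ergodic for all inner regimes exactly when it is not resonant, and one isolated root is enough in the standard band threshold model. With a unit root in the outer regime, an ESTAR term preserves polynomial ergodicity, but it can slow a geometric rate down to $\exp\{k(\ln n)^2\}$.

Three questions remain open. We do not know whether the function $H$ in Theorem \ref{smooth}(ii) can always be taken linear. Beyond Proposition \ref{second}, we have shown only the sufficiency of Condition IR. We have also not treated threshold transitions combined with a unit root.

\section*{Appendix}

This Appendix proves the results of Section 5. In the first two proofs $\varphi_0$ is absorbed in the errors, which Assumption \ref{a2} permits.

\begin{proof}[\textbf{Proof of Proposition \ref{region}}]
The stable case follows from Theorems \ref{smooth} and \ref{threshold}. Suppose that $A$ has spectral radius $\varrho>1$. The vectors $J,\dots,A^{p-1}J$ form a basis and $A^kA^iJ=A^iA^kJ$, so $|A^kJ|\ge c\varrho^k$. The nonzero entries of $A^kJ$ are among $\psi_1,\dots,\psi_{k+d}$. Hence $\max_{i\le k}|\psi_i|\ge c\varrho^k$ for $k\ge d$.

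Start from zero, run the linear model up to a large time $n$, and run (\ref{star}) afterwards. The event $\Omega_n=\{|\eps_j|\le2^{\max(j,n)}\text{ for all }j\}$ has probability tending to one. On it, $|\y_i|\le C^t$ whenever $t\ge n$ and $i\le t$. Let $\tau$ be the first $t>n$ with $|w_t|\le t$. For $t>n$ and $j=\lfloor t/2\rfloor$, put
\[
Z_t=\ell'A^{t-1-j}\y_j+\sum_{j<i<t}\psi_{t-i}\eps_i,\quad\text{so that}\quad
w_t-Z_t=\sum_{\max(j,n)<i<t}\psi_{t-i}G(w_i)H(\y_{i-1}).
\]
On $\Omega_n\cap\{\tau=t\}$ every $w_i$ in the last sum exceeds $t/2$ in absolute value. Thus $|w_t-Z_t|\le C^te^{-ct^2}\le1$ if $n$ is large. Condition on all errors except the $\eps_i$, $j<i<t$, with the largest coefficient in $Z_t$. Since the density is bounded,
\[
\Pr(\Omega_n,\tau=t)\le\Pr(|Z_t|\le t+1)\le Ct\varrho^{-t/2}.
\]
Summing over $t>n$ gives $\Pr(\tau=\infty)>0$ for large $n$. So from some value of $\y_n$ the chain (\ref{star}) diverges with positive probability.
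\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{second}}]
In the second case Condition IR holds, and Theorems \ref{smooth} and \ref{threshold} apply. In the first case the eigenvalues $\lambda_1,\lambda_2$ of $A$ have as their ratio a primitive $q$th root of unity, $q\ge2$. Then $A^q=\mu I_2$ with $0<|\mu|<1$, and $\psi_k=(\lambda_1^k-\lambda_2^k)/(\lambda_1-\lambda_2)\ne0$ for $0<k<q$.

Write $\y_{kq}=(a_k,b_k)'$, $b_k^*=(1+KG(a_k))b_k$, and $\bar\eps_k=\max_{1\le j\le q}|\eps_{kq+j}|$. Since $A(0,1)'=\varphi_2J$, we have $\y_{kq+1}=A(a_k,b_k^*)'+J\eps_{kq+1}$. Therefore
\[
\y_{(k+1)q}=\mu(a_k,b_k^*)'+\zeta_k+\chi_k,\qquad\zeta_k=\sum_{j=1}^qA^{q-j}J\eps_{kq+j},
\]
where $\chi_k$ collects the inner regime terms at times $kq+j$, $2\le j\le q$. For these $j$, $b_k^*$ enters $w_{kq+j}$ with coefficient $\varphi_2\psi_{j-1}\ne0$. Also $|b_k|\le|b_k^*|\le(1+K)|b_k|$ and $G(w)=O(w^{-2})$. Induction on $j$ gives a constant $C_K$ with the following property. If $|b_k|\ge C_K(1+|a_k|+\bar\eps_k)$, then $|w_{kq+j}|\ge c|b_k|$ for $2\le j\le q$, and consequently
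\begin{equation}\label{cycle}
|\chi_k|\le C_K/|b_k|,\qquad|b_{k+1}|\ge\tfrac12|\mu|(1+KG(a_k))|b_k| .
\end{equation}

Choose an open interval $I$ and $\iota\in(0,1)$ such that $G\ge1/2$ within distance $\iota$ of $I$. Let $a_0^\circ=0$ and $a_{k+1}^\circ=\mu a_k^\circ+(1,0)\zeta_k$. This is a stable linear autoregression that does not depend on $K$, and its errors satisfy Assumption \ref{a2}. Almost surely it visits $I$ with a fixed positive limiting frequency. For large $K$, therefore,
\[
M_k=\prod_{i<k}\tfrac12|\mu|\bigl(1+\tfrac12K1_I(a_i^\circ)\bigr)\ge2^k\quad\text{eventually, almost surely.}
\]
By the Borel--Cantelli lemma, $a_k^\circ$ and $\bar\eps_k$ grow at most polynomially. With probability tending to one as $R\to\infty$, we thus have
\[
RM_k\ge C_K(2+|a_k^\circ|+\bar\eps_k)\ \text{ for all }k,\qquad\sum_kC_K/(RM_k)\le\iota .
\]
On this event start from $(0,R)'$. Induction using (\ref{cycle}) gives $|a_k-a_k^\circ|\le\sum_{i<k}C_K/(RM_i)$ and $|b_k|\ge RM_k$ for all $k$. Together with the bound on $w_{kq+j}$ this shows that $|\y_t|\to\infty$.
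\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{slow}}]
(i) The upper bounds follow from Theorem \ref{lognormal} with $\rho=1$. For the lower bounds, choose $a>0$ with $1+\theta_1G(a)=0$, and choose $\eta\in(0,1)$ and $\kappa$ with $\theta_3G(\eta)>\kappa>1$. For a large $Y_0$ let
\[
S=\{x:|x_1-a|\le1/x_3,\ |x_2|\le\eta,\ x_3\ge Y_0\}.
\]
Start from $x\in S$ and write $Y=x_3$. Then $y_1=\theta_3G(x_2)Y+O(1)+\eps_1$, so $|\eps_1|\le1$ implies $\kappa Y\le y_1\le2\theta_3Y$. In that case
\[
y_2=(1+\theta_1G(x_1))y_1+O(1)+\eps_2=O(1)+\eps_2,
\]
and $|y_2|\le\eta$ with conditional probability at least $c$. Next $y_3=O(1)+\eps_3$, and $|y_3-a|\le1/y_1$ with conditional probability at least $c/Y$. So with probability at least $c/Y$ the chain is back in $S$ at time 3, with third coordinate in $[\kappa Y,2\theta_3Y]$.

The set $S\cap\{x_3\le2Y_0\}$ has positive $\pi$-measure. Repeating the cycle $k$ times and using stationarity gives
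\[
\pi(S\cap\{x_3\ge\kappa^kY_0\})\ge c\prod_{i<k}c(2\theta_3)^{-i}\ge e^{-Ck^2}.
\]
Hence $\pi(S\cap\{x_3\ge n\})\ge e^{-C(\ln n)^2}$. This proves the tail bound, because $x_1$ and $x_3$ have the same stationary distribution.

Now change the last step of the cycle to $y_3\in[a+1,a+2]$, and require $|\eps_4|,|\eps_5|\le1$. These five steps have probability at least $c$. As $1+\theta_1G(y_3)$ is positive and bounded away from zero, they lead to $y_4,y_5\in[c_1Y,C_1Y]$ for fixed $0<c_1<C_1$. For $t\ge6$ we have $|y_t-y_{t-1}|\le2+|\eps_t|$ as long as $y_4,\dots,y_{t-1}\in[c_1Y/2,2C_1Y]$.

If $Y\ge C_2n$ with $C_2$ large, Markov's inequality gives $\sum_{6\le t\le n}(2+|\eps_t|)\le c_1Y/2$ with probability at least $1/2$. Thus $\Pr(y_n\ge n\mid\y_0=x)\ge c$ on $S\cap\{x_3\ge C_2n\}$, whereas $\pi(x_1\ge n)\to0$. By (\ref{beta}), $\beta(n)\ge c\,\pi(S\cap\{x_3\ge C_2n\})$ for large $n$, as required.

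(ii) Theorem \ref{threshold} applies. Let $S=\{x:|x_1|,|x_2|\le1,\ x_3\ge Y_0\}$ and $1<\kappa<\theta_3$. From $x\in S$, and on $\{|\eps_1|\le1\}$, we have $y_1=\theta_3x_3+\eps_1\ge\kappa x_3$, $y_2=\theta_3x_2+\eps_2$, and $y_3=\varphi_1y_2+\eps_3$. The cycle therefore has probability at least $c$, whatever $x_3$ is. Hence $\pi(x_3\ge\kappa^kY_0)\ge\pi(S)c^k$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

An, H.Z. and F.C. Huang (1996). The geometrical ergodicity of nonlinear autoregressive models. \emph{Statistica Sinica} 6, 943--956.

Balke, N.S. and T.B. Fomby (1997). Threshold cointegration. \emph{International Economic Review} 38, 627--645.

Bec, F., M. Ben Salem, and M. Carrasco (2004). Tests for unit-root versus threshold specification with an application to the purchasing power parity relationship. \emph{Journal of Business \& Economic Statistics} 22, 382--395.

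Bec, F., A. Rahbek, and N. Shephard (2008). The ACR model: a multivariate dynamic mixture autoregression. \emph{Oxford Bulletin of Economics and Statistics} 70, 583--618.

Boucher, T.R. and D.B.H. Cline (2007). Stability of cyclic threshold and threshold-like autoregressive time series models. \emph{Statistica Sinica} 17, 43--62.

Chan, K.S., J.D. Petruccelli, H. Tong, and S.W. Woolford (1985). A multiple-threshold AR(1) model. \emph{Journal of Applied Probability} 22, 267--279.

Chan, K.S. and H. Tong (1985). On the use of the deterministic Lyapunov function for the ergodicity of stochastic difference equations. \emph{Advances in Applied Probability} 17, 666--678.

Chen, R. and R.S. Tsay (1993). Functional-coefficient autoregressive models. \emph{Journal of the American Statistical Association} 88, 298--308.

Cline, D.B.H. and H.H. Pu (1999). Geometric ergodicity of nonlinear time series. \emph{Statistica Sinica} 9, 1103--1118.

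Cline, D.B.H. and H.H. Pu (2001). Stability of nonlinear time series: what does noise have to do with it? \emph{IMS Lecture Notes--Monograph Series} 37, 151--170.

Davydov, Yu.A. (1973). Mixing conditions for Markov chains. \emph{Theory of Probability and Its Applications} 18, 312--328.

Douc, R., G. Fort, E. Moulines, and P. Soulier (2004). Practical drift conditions for subgeometric rates of convergence. \emph{Annals of Applied Probability} 14, 1353--1377.

Fort, G. and E. Moulines (2003). Polynomial ergodicity of Markov transition kernels. \emph{Stochastic Processes and their Applications} 103, 57--99.

Haggan, V. and T. Ozaki (1981). Modelling nonlinear random vibrations using an amplitude-dependent autoregressive time series model. \emph{Biometrika} 68, 189--196.

Jarner, S.F. and G.O. Roberts (2002). Polynomial convergence rates of Markov chains. \emph{Annals of Applied Probability} 12, 224--247.

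Kapetanios, G., Y. Shin, and A. Snell (2003). Testing for a unit root in the nonlinear STAR framework. \emph{Journal of Econometrics} 112, 359--379.

Kheifets, I.L. and P.J. Saikkonen (2020). Stationarity and ergodicity of vector STAR models. \emph{Econometric Reviews} 39, 407--414.

Liebscher, E. (2005). Towards a unified approach for proving geometric ergodicity and mixing properties of nonlinear autoregressive processes. \emph{Journal of Time Series Analysis} 26, 669--689.

Lu, Z. (1998). On the geometric ergodicity of a non-linear autoregressive model with an autoregressive conditional heteroscedastic term. \emph{Statistica Sinica} 8, 1205--1217.

Meitz, M. and P. Saikkonen (2022). Subgeometrically ergodic autoregressions. \emph{Econometric Theory} 38, 959--985. Numbering as in arXiv:1904.07089.

Meyn, S.P. and R.L. Tweedie (1994). State-dependent criteria for convergence of Markov chains. \emph{Annals of Applied Probability} 4, 149--168.

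Meyn, S.P. and R.L. Tweedie (2009). \emph{Markov Chains and Stochastic Stability} (2nd ed.). Cambridge University Press.

Michael, P., A.R. Nobay, and D.A. Peel (1997). Transactions costs and nonlinear adjustment in real exchange rates: an empirical investigation. \emph{Journal of Political Economy} 105, 862--879.

Schmidt, W.M. (1999). The zero multiplicity of linear recurrence sequences. \emph{Acta Mathematica} 182, 243--282.

Szemer\'edi, E. (1975). On sets of integers containing no $k$ elements in arithmetic progression. \emph{Acta Arithmetica} 27, 199--245.

Ter\"asvirta, T. (1994). Specification, estimation, and evaluation of smooth transition autoregressive models. \emph{Journal of the American Statistical Association} 89, 208--218.

Tj{\o}stheim, D. (1990). Non-linear time series and Markov chains. \emph{Advances in Applied Probability} 22, 587--611.

\endgroup

\section*{Supplementary Appendix}

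\subsection*{Two lemmas}

The first lemma is a variant of the state-dependent drift criteria of Meyn and Tweedie (1994).

\begin{lem}\label{steps}
Let $V\ge1$ and $PV$ be locally bounded, and let $\phi$ be as in Condition D. Let $U$ and $T\ge1$ satisfy $\max(1,\phi(V))\le U\le V$ and $\sum_{i<T}P^iU\le CV$. Suppose that every $x$ outside a compact set satisfies
\[
PV(x)\le V(x)-\phi(V(x))\qquad\text{or}\qquad P^TV(x)\le V(x)/2 .
\]
Then Condition D holds for a pair $(W,c\phi)$ with $U\le W\le KV$, where $K$ is a constant.
\end{lem}

\begin{proof}
Take $C\ge1$ and $K=2C$. Put $W_j=KP^jV+\sum_{i<j}P^iU$ and $W=\min_{0\le j<T}W_j$. Then $U\le W\le KV$, and $PW\le PW_{j-1}=W_j-U$ for $1\le j\le T$.

Let $x$ be outside the compact set. If the minimum at $x$ is attained at some $j\ge1$, then $PW\le W-U$. Otherwise $W=KV$ at $x$. The first alternative then gives $PW\le KPV\le W-\phi(V)$. The second gives $W_T\le KV/2+CV=W$, and again $PW\le W-U$. In all cases $PW\le W-\phi(V)$. As $\phi$ is positive, increasing, and concave, $\phi(W)\le\phi(KV)\le\phi(V)/c$ for some $c>0$. Finally, $W$ and $PW$ are locally bounded.
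\end{proof}

Fix a horizon $T>d$ and an initial value $\y_0=x$, and write $R=|x|$. Let $\mathcal F_t=\sigma(\eps_1,\dots,\eps_t)$, with $\mathcal F_t$ trivial for $t\le0$. Put $G_t=G(w_t)$ and $\bar\eps=\max_{t\le T}|\eps_t|$. Constants $C_T$ may depend on $T$ and on the model only.

We compare $\y_t$ with a process that keeps the actual weights $G_t$ but drops $g$ and the errors:
\[
\xi_0=x,\qquad\xi_t=A\xi_{t-1}+Jv_t,\qquad v_t=G_tH(\xi_{t-1}).
\]
By (\ref{ma}), $G_t$ and hence $\xi_t$ are $\mathcal F_{t-d}$-measurable. Moreover,
\begin{equation}\label{fresh}
w_t-\psi_d'\eps_{t-d}\ \text{ is }\mathcal F_{t-d-1}\text{-measurable for }t>d .
\end{equation}
Since $g$ and $H$ grow at most linearly,
\begin{equation}\label{growth}
|\y_t|\le C_T(1+R+\bar\eps),\qquad|\xi_t|+|H(\xi_t)|\le C_T(1+R),\qquad t\le T .
\end{equation}
Since $H$ is Lipschitz, $|\y_t-\xi_t|\le C_T(\bar\eps+\max_{j<T}|g(\y_j)|)$.

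Call an event depending on $x$ \emph{rare} if its probability tends to zero as $|x|\to\infty$. Call a random variable $Z$ \emph{negligible} if $\{|Z|>\delta(R)R\}$ is rare for some nonrandom $\delta(R)\to0$. The terms are used in the \emph{strong sense} if the probability and $\delta(R)$ are both $O(R^{-b})$ for some $b>0$. In either sense, finite unions of rare events are rare and finite sums of negligible variables are negligible. By (\ref{growth}), rare events contribute $o(R^s)$ to $E|\y_T|^s$ for $0<s\le s_0$.

We have $\Pr(\bar\eps>R^{1/2})=O(R^{-s_0/2})$. On the complementary event, $|g(\y_j)|\le\sup_{|\tilde x|\le C_TR}|g(\tilde x)|=o(R)$. Hence $\y_t-\xi_t$ is negligible. Under the assumptions of Theorem \ref{lognormal} this holds in the strong sense.

Given $\eta>0$, call a time $t\in\{d+1,\dots,T\}$ \emph{active} if $|v_t|>\eta R$.

\begin{lem}\label{key}
Let Assumptions \ref{a1}(S) and \ref{a2} hold, and fix $T$ and $\eta$. There is $\delta(R)\to0$ such that, outside a rare event,
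\[
|\ell'\xi_{t-1}|\le\delta(R)R\ \text{ for all active }t,\qquad|\psi_{t-j}'v_j|\le\delta(R)R\ \text{ for all active }j<t .
\]
Under the assumptions of Theorem \ref{lognormal}, the event is rare in the strong sense.
\end{lem}

\begin{proof}
\textbf{Step 1: The weights do not concentrate.} The variable $\zeta=\psi_d'\eps_1$ has a density. Put
\[
\omega(\delta,h)=\sup_{a,b\in\R}\Pr\bigl(G(a+\zeta)\ge h,\ |G(a+\zeta)-b|\le\delta\bigr).
\]
For $h>0$ the set $\{G\ge h\}$ is bounded, and $G$ maps Lebesgue measure on it to a finite measure without atoms. The Lebesgue measure of $\{G\ge h,\ |G-b|\le\delta\}$ therefore tends to zero with $\delta$, uniformly in $b$. By absolute continuity, $\omega(\delta,h)\to0$ as $\delta\to0$.

If $G$ is given by (\ref{exp}), then on this set $\gamma(w-\nu)^2=-\ln G(w)$ ranges over an interval of length at most $2\delta/h$. With a bounded density it follows that
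\begin{equation}\label{omega}
\omega(\delta,h)\le C(\delta/h)^{1/2}.
\end{equation}

\textbf{Step 2: Backward induction.} Fix $t\in\{d+1,\dots,T\}$, let $\mathcal E$ be the event that $t$ is active, and put
\[
S_k=\ell'A^{t-1}x+\sum_{i=1}^k\psi_{t-i}'v_i,\qquad k<t .
\]
Then $S_{t-1}=\ell'\xi_{t-1}$. On $\mathcal E$ we have $G_t\ge\eta/C_T$, so $w_t=\ell'\y_{t-1}$ is bounded by a constant that does not depend on $x$. Hence $1_{\mathcal E}S_{t-1}$ is negligible.

Suppose that $d<k<t$ and that $1_{\mathcal E}S_k$ is negligible, with the function $\delta=\delta(R)$. Write $S_k=S_{k-1}+G_kD_k$, where $D_k=\psi_{t-k}'H(\xi_{k-1})$. Both $S_{k-1}$ and $D_k$ are $\mathcal F_{k-d-1}$-measurable, and $|D_k|\le C_TR$ for $R\ge1$. If $|S_k|\le\delta R$ and $|G_kD_k|>hR$, then $|D_k|>hR$, and so
\[
G_k\ge h/C_T,\qquad|G_k+S_{k-1}/D_k|\le\delta/h .
\]
Conditioning on $\mathcal F_{k-d-1}$ and using (\ref{fresh}), we obtain
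\[
\Pr\bigl(\mathcal E,\ |G_kD_k|>hR\bigr)\le\Pr\bigl(\mathcal E,\ |S_k|>\delta R\bigr)+\omega(\delta/h,h/C_T).
\]
The right side tends to zero if $h=h(R)\to0$ slowly enough. For the strong sense take $h=\delta^{1/4}$, so that the last term is $O(\delta^{1/4})$ by (\ref{omega}).

Thus $1_{\mathcal E}G_kD_k=1_{\mathcal E}\psi_{t-k}'v_k$ is negligible, and so is $1_{\mathcal E}S_{k-1}$. The induction continues down to $k=d+1$. A union over the finitely many pairs $(k,t)$ completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{smooth}}

\textbf{Part (i).} Choose a norm $\|\cdot\|$ and constants $0<\lambda<1\le L$ such that
\begin{equation}\label{norm}
\|Ax\|\le\lambda\|x\|,\qquad\|Ax+aJH(x)\|\le L(\|x\|+1)\quad\text{for all }x\text{ and }a\in[0,1].
\end{equation}
Let $R\ge1/\eta$. At an inactive time $t>d$ we have $\|\xi_t\|\le\lambda\|\xi_{t-1}\|+C\eta R$. At any other time $\|\xi_t\|\le L\|\xi_{t-1}\|+L\eta R$. If $N$ is the number of active times, it follows that
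\begin{equation}\label{count}
\|\xi_T\|\le\bigl\{\lambda^T(L/\lambda)^{d+N}+C_T\eta\bigr\}\|x\| .
\end{equation}

By (\ref{rank}) there is $c_T>0$ such that $\max_{1\le k\le mp}|\psi_{kq}'v|\ge c_T|v|$ for all $q\le T$ and all $v$. If $j,j+q,\dots,j+mpq$ were all active, we would have $|\psi_{kq}'v_j|\ge c_T\eta R$ for some $k\le mp$. For large $R$ this contradicts the bound in Lemma \ref{key}. Outside a rare event, therefore, the active times contain no arithmetic progression of length $mp+1$.

Let $N_T$ be the largest size of a subset of $\{1,\dots,T\}$ without such a progression. The theorem of Szemer\'edi (1975) states that $N_T/T\to0$. Hence $\lambda^T(L/\lambda)^{d+N_T}\to0$.

Let $\kappa=4^{-1/s_0}$. Choose first $T$ and then $\eta$ so that the factor in (\ref{count}) is at most $\kappa/2$ when $N\le N_T$. Since $\y_T-\xi_T$ is negligible, the event $\{\|\y_T\|>\kappa\|x\|\}$ is rare. For $V(x)=1+\|x\|^{s_0}$ this gives
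\[
\limsup_{|x|\to\infty}P^TV(x)/V(x)\le1/4 .
\]
By (\ref{growth}), $P^iV\le C_TV$ for $i\le T$. Lemma \ref{steps} with $U=V$ and $\phi(v)=v$, followed by Theorem \ref{known}(i), proves the claim.

\medskip
\noindent\textbf{Part (ii).} Let $|v|=1$ and $\psi_{kq}'v=0$ for all $k\ge1$. Replacing $q$ by $2q$, we may assume $q\ge2$. Put $a_t=v'(y_t-\sum_j\Phi_jy_{t-j})$, so that $a_t=v'e_t$ for $t\ge1$. At time $t$ let the inner regime be
\[
H=Kv\Bigl(a_{t-q}-\sum_{j=1}^{q-1}|a_{t-j}|\Bigr)^+ .
\]
This is a piecewise linear Lipschitz function of $p+q$ lags. Start from $y_0=Rv$ and $y_t=0$ for $t<0$.

Let $w_k^\circ=\sum_{j=1}^{kq-1}\psi_{kq-j}'\eps_j$. The Cauchy--Schwarz inequality gives
\[
\sum_{i\le k}(w_i^\circ)^2\le\Bigl(\sum_j|\psi_j|\Bigr)^2\sum_{j\le kq}|\eps_j|^2 .
\]
By the law of large numbers, $\sum_{i\le k}\ln G(w_i^\circ)\ge-Ck$ eventually, almost surely, with $C$ nonrandom. For large $K$ the positive variables $M_k=\prod_{i=1}^k\{KG(w_i^\circ)/4\}$ thus eventually exceed $2^k$. Put $\bar\eps_k=\max_{t\le(k+1)q}|\eps_t|$, which is $o(k)$ almost surely. For large $R$, the event that $RM_k\ge4q\bar\eps_k$ for all $k\ge0$ has positive probability.

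On this event we show by induction that $a_{kq}\ge RM_k$, and that $H=0$ at every time $t\in(0,kq)$ not divisible by $q$. This is clear for $k=0$. Assume it for $k$. If $kq<t<(k+1)q$, then $|a_{t-q}|\le\bar\eps_k\le a_{kq}$, and $a_{kq}$ occurs in the sum defining $H$. Hence $H=0$ at time $t$.

Before time $(k+1)q$, the initial value and the inner regime have thus contributed only multiples of $v$ at times divisible by $q$. By (\ref{ma}), $w_{(k+1)q}=w_{k+1}^\circ$. Therefore
\[
a_{(k+1)q}\ge KG(w_{k+1}^\circ)(RM_k-q\bar\eps_k)-\bar\eps_k\ge3RM_{k+1}-\bar\eps_{k+1}\ge RM_{k+1}.
\]
This completes the induction. The state vector of $p+q$ lags determines $q$ consecutive values of $a_t$ linearly, so its norm tends to infinity.\qed

\subsection*{Proof of Theorem \ref{threshold}}

We use the following theorem of Schmidt (1999). Let $\alpha_i$ be nonzero complex numbers such that no ratio $\alpha_i/\alpha_j$, $i\ne j$, is a root of unity. Let $p_i$ be nonzero polynomials with $1\le\sum_i(1+\deg p_i)\le n$. Then the number of integers $k$ with $\sum_ip_i(k)\alpha_i^k=0$ is at most a constant $Z(n)$.

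\begin{lem}\label{zeros}
There is $N_0$ such that, for every $x\notin F$, $\ell'A^kx=0$ for at most $N_0$ values of $k\ge0$.
\end{lem}

\begin{proof}
Let $q$ be a common multiple of the orders of all roots of unity that are ratios of nonzero eigenvalues of $A$. Fix $k_0$ with $mp\le k_0<mp+q$. The sequence $j\mapsto\ell'A^{k_0+qj}x$ is an exponential polynomial with bases $\lambda^q$, and no ratio of two distinct bases is a root of unity. An isolated eigenvalue shares its $q$th power with no other eigenvalue. Since $x\notin F$, some base therefore has a nonzero coefficient. So $N_0=mp+qZ(mp)$ will do.
\end{proof}

\textbf{Step 1: A limiting process.} Use the norm in (\ref{norm}) and let $V(x)=1+\|x\|^s$. The values of $s\le s_0$ and $T$ are chosen in Step 3. Take $x_n$ with $R_n=\|x_n\|\to\infty$ along which $P^TV/V$ tends to its upper limit at infinity. By the Arzel\`a--Ascoli theorem we may assume that $x_n/R_n\to\hat x$ and that $H(R_n\,\cdot)/R_n\to\hat H$ locally uniformly. For the chain started from $x_n$, define
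\[
\hat\xi_0=\hat x,\qquad\hat\xi_t=A\hat\xi_{t-1}+G_tJ\hat H(\hat\xi_{t-1}).
\]
For each of the $2^T$ values of $(G_1,\dots,G_T)$ we have $\xi_t/R_n\to\hat\xi_t$. Hence $\y_t/R_n-\hat\xi_t\to0$ in probability.

The nonzero values of $\ell'\hat\xi_{t-1}$ lie in a finite set that does not depend on $n$, and $G_t=1$ forces $w_t$ to be bounded. Thus the events
\[
\Gamma_t=\{\text{for all }j\le t,\ G_j=1\text{ implies }\ell'\hat\xi_{j-1}=0\}
\]
satisfy $\Pr(\Gamma_T)\to1$. In this proof call $t\in\{d+1,\dots,T\}$ active if $G_t\hat H(\hat\xi_{t-1})\ne0$, and let $N$ count the active times. By (\ref{norm}), $\|\hat\xi_T\|\le\lambda^T(L/\lambda)^{d+N}$.

\textbf{Step 2: The number of active times.} The variables $G_t$ and $\hat\xi_t$ are adapted to $\mathcal G_t=\mathcal F_{t-d}$. Since $\psi_d'\eps_1$ has unbounded support, it falls in any interval of a given length with probability bounded away from one. By (\ref{fresh}) there is $p_0\in(0,1)$ such that $\Pr(G_t=0\mid\mathcal G_{t-1})\ge p_0$ for $t>d$.

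Let $\tau_1<\tau_2<\cdots$ be the active times at which $\hat\xi_t\notin F$, with $\tau_k=\infty$ if there are fewer than $k$. Suppose that $j<t$ are consecutive active times and $\hat\xi_j\in F$. Then $\hat\xi_t=A^{t-j}\hat\xi_j+Jv$ with $v\ne0$, so $\hat\xi_t\notin F$ by Condition IR. Hence $N\ge2k+2$ implies $\tau_{k+1}<\infty$.

On $\{\tau_k<\infty\}$, the set of $t\in(\tau_k,T]$ with $\ell'A^{t-1-\tau_k}\hat\xi_{\tau_k}=0$ is determined by $\mathcal G_{\tau_k}$. By Lemma \ref{zeros} it has at most $N_0$ elements. With conditional probability at least $p_0^{N_0}$, $G_t=0$ at all of them. But if $\tau_{k+1}<\infty$ and $\Gamma_{\tau_{k+1}}$ occurs, then the first active time after $\tau_k$ belongs to this set. Consequently
\[
\Pr(\tau_{k+1}<\infty,\Gamma_{\tau_{k+1}})\le(1-p_0^{N_0})\Pr(\tau_k<\infty,\Gamma_{\tau_k}),
\]
and so $\Pr(N\ge2k+2,\Gamma_T)\le(1-p_0^{N_0})^k$.

\textbf{Step 3: Conclusion.} The last bound depends neither on $T$ nor on the sequence $x_n$. We can therefore fix a small $s>0$ such that $E[(L/\lambda)^{sN}1_{\Gamma_T}]\le C$, with $C$ independent of both. By Step 1 and (\ref{growth}),
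\[
\limsup_{|x|\to\infty}P^TV(x)/V(x)\le C(L/\lambda)^{sd}\lambda^{sT}.
\]
This is below $1/2$ for large $T$. Lemma \ref{steps} and Theorem \ref{known}(i) complete the proof.\qed

\subsection*{Proof of Theorem \ref{poly}}

We have $u(Ax)=u(x)$, $u(J)=1$, and $\bm z(Ax)=A\bm z(x)$. On the range of $\bm z$ the eigenvalues of $A$ lie inside the unit circle. Choose a norm there with $\|\bm z(Ax)\|\le\lambda\|\bm z(x)\|$ for some $\lambda\in(0,1)$. Then $\|x\|_*=|u(x)|+\|\bm z(x)\|$ is a norm with $\|Ax\|_*\le\|x\|_*$. Let $L\ge1$ satisfy the second inequality in (\ref{norm}) for this norm. Note that
\begin{equation}\label{split}
\ell'x=u(x)\,\ell'\one/\varpi(1)+\ell'\bm z(x).
\end{equation}

\begin{lem}\label{cone}
Let Assumptions \ref{a1}(S), \ref{a2}, and \ref{a3} hold. There is $C_0$ such that for every $\kappa>0$ there is $T$ for which, outside a rare event, $|u(\y_T)|\le C_0R$ and $\|\bm z(\y_T)\|\le\kappa R$. Under the assumptions of Theorem \ref{lognormal}, the event is rare in the strong sense.
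\end{lem}

\begin{proof}
By (\ref{split}), $\psi_k\to\ell'\one/\varpi(1)$, so $\psi_k\ne0$ for all $k\ge k_0$, say. Take $T=3n$ with $n>d+k_0$. By Lemma \ref{key}, outside a rare event any two active times differ by less than $k_0$. In particular there are at most $k_0$ of them. As in (\ref{count}), for $j\le t\le T$ we then have
\begin{equation}\label{bounded}
\|\xi_t\|_*\le L^{d+k_0}\|\xi_j\|_*+C_T\eta R .
\end{equation}
For small $\eta$ this gives $\|\xi_t\|_*\le CR$. Here and below $C$ does not depend on $T$.

If no time in $(2n,3n]$ is active, then $\|\bm z(\xi_T)\|\le(C\lambda^n+C_T\eta)R$. Otherwise the first active time $\tau$ exceeds $2n-k_0>n+d$, and so $\|\bm z(\xi_{\tau-1})\|\le(C\lambda^n+C_T\eta)R$. Lemma \ref{key} gives $|\ell'\xi_{\tau-1}|\le\delta(R)R$. By (\ref{split}) the whole vector is then small:
\[
\|\xi_{\tau-1}\|_*\le(C\lambda^n+C_T\eta+C\delta(R))R .
\]
By (\ref{bounded}), a bound of the same form holds for $\|\xi_T\|_*$. Choose $n$ large and then $\eta$ small, and recall that $\y_T-\xi_T$ is negligible.
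\end{proof}

Write $s=s_0$, $u=u(x)$, and $\bm z=\bm z(x)$. Let $\mathcal K=\{x:\|\bm z\|\le\delta_1|u|\}$. We take $\delta_1>0$ so small that $|\bm z|\le\delta_0|u|$ and $|\ell'x|\ge c|u|$ on $\mathcal K$. Outside $\mathcal K$ we have $\|\bm z\|\ge c_1R$ for some $c_1>0$. Put
\begin{equation}\label{choice}
V(x)=1+|u|^s+B\|\bm z\|^s,\qquad B=8(C_0/c_1)^s,\qquad\kappa=8^{-1/s}c_1 ,
\end{equation}
and take $T$ from Lemma \ref{cone}.

\textbf{Step 1: Outside $\mathcal K$.} Lemma \ref{cone} gives
\[
P^TV(x)\le(C_0^s+B\kappa^s+o(1))R^s\le(1/4+o(1))V(x).
\]

\textbf{Step 2: Inside $\mathcal K$.} Put $h=g(x)+G(\ell'x)H(x)$. On $\mathcal K$ the second term is $o(|u|^{1-\rho})$. For large $x\in\mathcal K$, therefore,
\begin{equation}\label{h}
uh<0,\qquad(r_0-o(1))|u|^{1-\rho}\le|h|=o(|u|).
\end{equation}
We have $u(\y_1)=u+h+\eps_1$ and $\|\bm z(\y_1)\|\le\lambda\|\bm z\|+C|h+\eps_1|$. By convexity,
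\begin{equation}\label{z}
\|\bm z(\y_1)\|^s\le\|\bm z\|^s+C(|h|^s+|\eps_1|^s).
\end{equation}
By (\ref{h}), $|u+h|^s=|u|^s-(s+o(1))|u|^{s-1}|h|$. Since $s>\max(1,\rho)$, also $1+|h|^s=o(|u|^{s-1}|h|)$.

For $s\le2$ the derivative of $|\cdot|^s$ is H\"older continuous of order $s-1$. Together with $E[\eps_1]=0$ this gives $E|a+\eps_1|^s\le|a|^s+C$ for all $a$. For $s>2$, Taylor's formula and dominated convergence give
\[
E|a+\eps_1|^s=|a|^s+\bigl(\tfrac12s(s-1)E[\eps_1^2]+o(1)\bigr)|a|^{s-2}\qquad\text{as }|a|\to\infty .
\]
Taking $a=u+h$, we obtain
\[
PV(x)-V(x)\le-(sr_0-o(1))|u|^{s-\rho}+\tfrac12s(s-1)E[\eps_1^2]\,|u|^{s-2},
\]
where the last term is omitted if $s\le2$. Under the assumptions of the theorem, the right side is at most $-cV(x)^{1-\rho/s}$ for large $x\in\mathcal K$.

\textbf{Step 3: Conclusion.} Apply Lemma \ref{steps} with $U=V$ and $\phi(v)=cv^{1-\rho/s}$, where $c\le1$. The resulting $W$ lies between two positive multiples of $1+|x|^s$. Theorem \ref{known}(ii) gives the result.\qed

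\subsection*{Proof of Theorem \ref{lognormal}}

Keep the cone $\mathcal K$. Choose $B$ and $\kappa$ as in (\ref{choice}) with $s=2$, and take $T$ from Lemma \ref{cone}. The exceptional event of that lemma has probability $O(R^{-b})$ for some $b\in(0,1)$. For $Q_0\ge1$ put $Q=Q(x)=Q_0+u^2+B\|\bm z\|^2$. By (\ref{growth}) there is $D>1$, independent of $Q_0$, such that
\[
Q(\y_t)\le D\max(Q(x),\bar\eps^2),\qquad t\le T .
\]
Choose $a>0$ with $2a\ln D\le b/4$, and define
\[
V=e^{a(\ln Q)^2},\qquad U=V/Q,\qquad\phi(v)=v\,e^{-\sqrt{(\ln v)/a}}\quad\text{for }v\ge v_0=e^{a(\ln Q_0)^2}.
\]
Then $\phi(V)=U$. Take $Q_0$ so large that $U\ge1$, that $U$ increases with $Q$, and that $\phi'$ is positive and decreasing on $[v_0,\infty)$. Extend $\phi$ to $[1,v_0]$ by its tangent at $v_0$. The extension is positive because $v_0\phi'(v_0)<\phi(v_0)$.

\textbf{Step 1: Growth over $T$ steps.} Let $t\le T$. On $\{\bar\eps^2\le Q\}$ we have
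\[
V(\y_t)\le e^{a(\ln DQ)^2}\le CVQ^{b/4},\qquad U(\y_t)\le CVQ^{b/4-1}\le CV .
\]
On $\{\bar\eps^2>Q\}$ we have $V(\y_t)\le\exp\{a(\ln D\bar\eps^2)^2\}$. By the moment assumption, this event contributes at most a constant to $P^tV$. Hence $\sum_{i<T}P^iU\le CV$, and $PV$ is locally bounded.

\textbf{Step 2: Outside $\mathcal K$.} For large $x$ and off the exceptional event, $Q(\y_T)\le Q_0+Q/4\le Q/2$, and so $V(\y_T)\le V/4$. Since $Q=O(R^2)$, Step 1 gives
\[
P^TV\le V/4+CR^{-b}Q^{b/4}V+C\le V/2\qquad\text{for large }x .
\]

\textbf{Step 3: Inside $\mathcal K$.} By (\ref{h}) and by (\ref{z}) with $s=2$, for large $x\in\mathcal K$,
\[
Q(\y_1)-Q\le2u(h+\eps_1)+C(h^2+\eps_1^2)\le-c|u|^{2-\rho}+2u\eps_1+C\eps_1^2=:Q\Delta .
\]
Thus $0\le\ln Q(\y_1)\le\ln Q+\Delta$. On the event $\mathcal E=\{|\eps_1|\le|u|^{1/2}\}$ we have $\Delta\ln Q\to0$ uniformly, and therefore
\[
V(\y_1)/V\le\exp(2a\Delta\ln Q+a\Delta^2)\le1+2a\Delta\ln Q+C\Delta^2(\ln Q)^2 .
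\]
On $\mathcal K$, $Q$ is of the order $u^2$. Since $E[\eps_11_{\mathcal E}]=-E[\eps_11_{\mathcal E^c}]=O(|u|^{-1})$ and $\rho<2$,
\[
E[\Delta1_{\mathcal E}]\le-c|u|^{-\rho},\qquad E[\Delta^2]\le C(|u|^{-2\rho}+|u|^{-2}).
\]
Off $\mathcal E$ we have $Q(\y_1)\le C\eps_1^4$, which contributes at most a constant to $PV$. Hence, for large $x\in\mathcal K$,
\[
PV\le V-c|u|^{-\rho}V+C\le V-V/Q=V-\phi(V).
\]

\textbf{Step 4: Conclusion.} Lemma \ref{steps} gives Condition D for a pair $(W,c\phi)$ with $W\ge U$. As $\phi(v)\ge cv^{1/2}$, Theorem \ref{known} yields $\pi(W^{1/2})<\infty$. Since $U\ge cV^{1/2}$, this proves the moment bound.

Next, $\phi'(v)\to0$ and $\Psi(v)\le C\exp\{2\sqrt{(\ln v)/a}\}$. The rate in Theorem \ref{known}(iii) therefore satisfies $r_{c\phi}(n)\ge\exp\{a(\ln n)^2/9\}$ for large $n$. This proves the rate of ergodicity.

Finally, apply Theorem \ref{known}(iii) to the probability measure $\mu$ proportional to $W^{-1/2}\pi$, for which $\mu(W)<\infty$. Write $d_n(x,\tilde x)=\|P^n(x;\cdot)-P^n(\tilde x;\cdot)\|_{TV}\le2$. By (\ref{beta}) and the Cauchy--Schwarz inequality,
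\[
\beta(n)\le\iint d_n\,d\pi\,d\pi\le C\,\pi(W^{1/2})\Bigl(\iint d_n\,d\mu\,d\mu\Bigr)^{1/2}\le C\,r_{c\phi}(n)^{-1/2}.
\]
This is the stated bound on the mixing coefficients.\qed

\end{document}
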